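# A SHORT CONVERGENCE PROOF FOR GAUSS–NEWTON OPTIMIZATION OF DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

Let an integral of squares depend on parameters through a system of ordinary differential equations. Lukšan and Vlček proved two theorems on a Gauss–Newton-like trust region method for this problem. The gradient norms have lower limit zero, and convergence to a nondegenerate minimum with zero residual is superlinear. We give a short self-contained proof of both. As in their paper, the iterates are assumed to stay in a compact set on which the solutions exist and are bounded. The system needs only continuous first derivatives. Both theorems follow from one linearization estimate and one test for the success of an iteration. An example shows that compactness cannot be omitted.

## 1. INTRODUCTION

Let the parameters $x\in\mathbb R^n$ of a dynamical system be chosen so as to minimize

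$$F(x)=\frac12\int_{t_0}^{t_1} r^{\mathrm T}(x,t)\,W(t)\,r(x,t)\,\mathrm dt+\frac12\, r^{\mathrm T}(x,t_1)\,W_1\,r(x,t_1), \tag{1a}$$

where $r(x,t)=y(x,t)-z(t)$ and

$$\frac{\mathrm dy(x,t)}{\mathrm dt}=f_S(x,y(x,t),t),\qquad y(x,t_0)=f_I(x). \tag{1b}$$

The state $y$ and the target $z$ take values in $\mathbb R^{n_S}$. The weights $W(t)$ and $W_1$ are symmetric and positive semidefinite, and $z$ and $W$ are bounded and measurable. Throughout, $X\subset\mathbb R^n$ is a compact set with the following properties.

**(H1)** For each $x\in X$, system (1b) has a solution on $[t_0,t_1]$, and all these solutions lie in one closed ball $Y$.

**(H2)** The function $f_I$ is continuously differentiable near $X$. The functions $f_S$, $\partial f_S/\partial x$ and $\partial f_S/\partial y$ are continuous on $U\times[t_0,t_1]$ for some neighborhood $U$ of $X\times Y$.

Our purpose is to simplify the proofs of the global and superlinear convergence theorems of Lukšan and Vlček [6, Theorems 3.1 and 3.2]. For the first theorem, they establish Lipschitz continuity of the state, of its derivative with respect to $x$, and of the gradient. For the second, they use the second variational equation to compare the Gauss–Newton matrix with the Hessian. Each proof then ends by citing a separate trust region theorem of Powell [8], [9].

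We compare the residual directly with its linearization. Gradients at different points are then never compared, no Hessian is computed, and a single estimate of the reduction ratio serves both theorems. From the theory of differential equations we take only existence, uniqueness and continuation of solutions. No result on trust region methods is assumed.

Section 2 contains the linearization estimate and Section 3 the convergence proofs. In Section 4 we check that the theorems of [6] are covered in full, give the example, and discuss earlier work. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and a dot denotes $\mathrm d/\mathrm dt$.

## 2. LINEARIZATION OF THE RESIDUAL

**(a) The quantities used by the method:**

For $x\in X$, let the matrix $u(x,t)$ solve the linear system

$$\dot u=\frac{\partial f_S}{\partial y}\,u+\frac{\partial f_S}{\partial x},\qquad u(x,t_0)=\frac{\mathrm df_I(x)}{\mathrm dx}, \tag{2}$$

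with the partial derivatives taken at $(x,y(x,t),t)$. For vector functions of $t$, put

$$\langle v,w\rangle=\int_{t_0}^{t_1}v^{\mathrm T}Ww\,\mathrm dt+v^{\mathrm T}(t_1)\,W_1\,w(t_1),\qquad |v|=\langle v,v\rangle^{1/2}.$$

This form is positive semidefinite, so the Cauchy–Schwarz and triangle inequalities hold. Moreover, $|v|$ is at most a constant times $\sup_t\|v(t)\|$. Regarding $r(x)$ and $u(x)$ as functions of $t$, we have

$$F(x)=\tfrac12|r(x)|^2,\qquad g^{\mathrm T}(x)\,d=\langle r(x),u(x)d\rangle,\qquad d^{\mathrm T}B(x)\,d=|u(x)d|^2. \tag{3}$$

The last two identities define the vector $g(x)$ and the symmetric matrix $B(x)$. They restate formulas (3) and (9) of [6].

**(b) The error of linearization:**

**Lemma 2.1.** Let $X$ be compact and let (H1), (H2) hold. There are constants $M\ge1$, $\delta_0>0$ and a function $\omega\ge0$, with $\omega(s)\to0$ as $s\to0$, such that for every $x\in X$

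$$|u(x)d|\le M\|d\|\qquad\text{for all } d\in\mathbb R^n, \tag{4a}$$

$$|r(x+d)-r(x)-u(x)d|\le\omega(\|d\|)\,\|d\|\qquad\text{for }\|d\|\le\delta_0. \tag{4b}$$

In (4b), the solution with parameter $x+d$ exists on $[t_0,t_1]$ even if $x+d\notin X$.

P r o o f. Measure pairs $(x,y)$ by the norm $\|x\|+\|y\|$. Choose $\kappa>0$ so that (H2) applies at all points within distance $\kappa$ of $X\times Y$. By compactness, the three derivatives in (2) have there a common bound $L$ and a common nondecreasing modulus of continuity $\mu$, both independent of $t$.

Put $T=t_1-t_0$ and $C=(1+T)\exp(LT)$. On any interval $[t_0,\tau]\subset[t_0,t_1]$,

$$\|w(t_0)\|\le a\quad\text{and}\quad\|\dot w\|\le L\|w\|+a\qquad\text{imply}\qquad\|w\|\le Ca. \tag{5}$$

Indeed, $\varphi(t)=(1+T)a+L\int_{t_0}^t\|w\|$ satisfies $\|w\|\le\varphi$, hence $\dot\varphi\le L\varphi$, hence $\varphi\le Ca$. Taking $w=u(x)d$ and $a=L\|d\|$ gives $\|u(x,t)d\|\le CL\|d\|$, and (4a) follows.

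Next put $p(t)=y(x,t)+u(x,t)d$, $s=(1+CL)\|d\|$ and $a=\mu(s)s$. Choose $\delta_0$ so that $s+Ca<\kappa$ whenever $\|d\|\le\delta_0$. The point $(x+d,p(t))$ is within distance $s$ of $(x,y(x,t))$. By (1b) and (2), $p(t_0)$ and $\dot p$ are the first order Taylor approximations of $f_I(x+d)$ and $f_S(x+d,p,t)$ about the latter point. Thus

$$\|f_I(x+d)-p(t_0)\|\le a,\qquad\|f_S(x+d,p,t)-\dot p\|\le a.$$

Consequently (5) applies to $w(t)=y(x+d,t)-p(t)$ for as long as $(x+d,y(x+d,t))$ stays within distance $\kappa$ of $(x,y(x,t))$. It gives $\|w\|\le Ca$, so this distance is at most $s+Ca<\kappa$ and never reaches $\kappa$. The solution therefore continues up to $t_1$, with $\|w\|\le C\mu(s)s$ throughout. This proves (4b). □

In particular, $F$ is differentiable at each $x\in X$, with gradient $g(x)$.

## 3. CONVERGENCE PROPERTIES

We state the method of [6] with zero stopping tolerances. Positive tolerances merely truncate the sequence of iterates. A subscript $i$ on $F,g,B,r,u$ means evaluation at $x_i$.

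**Algorithm 3.1.**

*Data:* $0<\beta_1<\beta_2<1<\gamma_1$ and $0<\rho_1<\rho_2<1$.

*Step 1:* Take $x_0\in\mathbb R^n$ and $\Delta_0>0$, and put $i=0$.

*Step 2:* Stop if $g_i=0$.

*Step 3:* Let $d_i$ minimize $Q_i(d)=g_i^{\mathrm T}d+\frac12d^{\mathrm T}B_id$ over $\|d\|\le\Delta_i$.

*Step 4:* Form the ratio $R_i=(F(x_i+d_i)-F_i)/Q_i(d_i)$ and update the radius:

- if $R_i<\rho_1$, take any $\Delta_{i+1}\in[\beta_1\|d_i\|,\beta_2\|d_i\|]$;
- if $\rho_1\le R_i\le\rho_2$, take $\Delta_{i+1}=\Delta_i$;
- if $R_i>\rho_2$, take $\Delta_{i+1}=\max(\Delta_i,\gamma_1\|d_i\|)$.

*Step 5:* Put $x_{i+1}=x_i+d_i$ if $R_i>0$, and $x_{i+1}=x_i$ otherwise. Increase $i$ by one and return to Step 2.

If (1b) has no solution on $[t_0,t_1]$ at a trial point, we put $F=+\infty$ there. Iteration $i$ is called *successful* if $R_i\ge\rho_1$. We add one assumption.

**(H3)** The algorithm generates an infinite sequence $\{x_i\}$ contained in the compact set $X$.

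By (3), $F_i+Q_i(d)=\frac12|r_i+u_id|^2$. Hence

$$|r_i+u_id_i|\le|r_i+u_id|\qquad\text{whenever }\|d\|\le\Delta_i. \tag{6}$$

By (4a), $Q_i(-sg_i/\|g_i\|)\le-s\|g_i\|+\frac12M^2s^2$. Hence

$$-Q_i(d_i)\ge\tfrac12s\|g_i\|\qquad\text{whenever }0\le s\le\min(\Delta_i,\|g_i\|/M^2). \tag{7}$$

In particular $Q_i(d_i)<0$, so $F_i$ and $|r_i|$ are nonincreasing. The following test is used in both theorems.

**Lemma 3.1.** Let (H1)–(H3) hold. For each $c\in(0,1]$ there is $\delta\in(0,1]$ such that iteration $i$ is successful whenever

$$\|d_i\|\le\delta\qquad\text{and}\qquad\|g_i\|\ge c\,(|r_i|+\|d_i\|).$$

P r o o f. Put $\theta=(1-\rho_1)c^2/(2M^2)<1$, and choose $\delta\le\min(1,\delta_0)$ so that $\omega\le\theta$ on $(0,\delta]$. By (4b), $|r(x_i+d_i)|\le|r_i+u_id_i|+\theta\|d_i\|$. Squaring this and using (6) with $d=0$, we obtain

$$F(x_i+d_i)-F_i-Q_i(d_i)\le\theta\|d_i\|\,(|r_i|+\|d_i\|)\le\frac{\theta}{c}\,\|d_i\|\,\|g_i\|.$$

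The value $s=c\|d_i\|/M^2$ is admissible in (7), so

$$-Q_i(d_i)\ge\frac{c}{2M^2}\,\|d_i\|\,\|g_i\|.$$

Division gives $1-R_i\le2M^2\theta/c^2=1-\rho_1$. □

**Theorem 3.1.** If (H1)–(H3) hold, then

$$\liminf_{i\to\infty}\|g(x_i)\|=0.$$

P r o o f. Otherwise, since no $g_i$ vanishes, there is $\varepsilon\in(0,1]$ with $\|g_i\|\ge\varepsilon$ for all $i$. Apply Lemma 3.1 with $c=\varepsilon/(|r_0|+1)$. An unsuccessful iteration must have $\|d_i\|>\delta$, and hence $\Delta_{i+1}\ge\beta_1\delta$. A successful one does not reduce the radius. Thus

$$\Delta_i\ge s:=\min(\Delta_0,\ \beta_1\delta,\ \varepsilon/M^2)>0\qquad\text{for all } i.$$

By (7), each successful iteration lowers $F$ by at least $\rho_1s\varepsilon/2$. As $F\ge0$, there are only finitely many of them. So $\Delta_{i+1}\le\beta_2\Delta_i$ for all large $i$, which contradicts $\Delta_i\ge s$. □

**Theorem 3.2.** Let (H1)–(H3) hold, and let $x_i\to x^*$ and $F(x_i)\to0$. Suppose that $x^*$ satisfies the second order sufficient condition for a local minimum, or merely that $F(x)\ge\alpha\|x-x^*\|^2$ near $x^*$ for some $\alpha>0$. Then

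$$\lim_{i\to\infty}\frac{\|x_{i+1}-x^*\|}{\|x_i-x^*\|}=0.$$

P r o o f. The second order condition implies the growth condition by Taylor's formula. So there is $\sigma\in(0,1]$ with

$$|r(x)|\ge3\sigma\|x-x^*\|\qquad\text{near }x^*. \tag{8}$$

Put $h_i=x^*-x_i$. Since $x^*\in X$, continuity gives $|r(x^*)|=0$. Thus $g(x^*)=0$, and so $h_i\ne0$. In the rest of the proof $i$ is sufficiently large. By (4b),

$$|r_i+u_ih_i|\le\omega(\|h_i\|)\,\|h_i\|\le\sigma\|h_i\|. \tag{9}$$

Fix $\ell\in(0,\delta_0]$ so that $\omega(\ell)\le\sigma$ and (8) holds within distance $2\ell$ of $x^*$. For all $d$ with $\|d\|=\ell$, (4b) and (8) give

$$|u_id|\ge|r(x_i+d)|-|r_i|-\sigma\ell\ge2\sigma\ell-3\sigma\|h_i\|-|r_i|\ge\sigma\ell.$$

By homogeneity,

$$|u_id|\ge\sigma\|d\|\qquad\text{for all }d\in\mathbb R^n. \tag{10}$$

We now check the test of Lemma 3.1. From (10) and (6) with $d=0$,

$$\sigma\|d_i\|\le|r_i+u_id_i|+|r_i|\le2|r_i|.$$

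From (3), (9) and (8),

$$\|g_i\|\,\|h_i\|\ge-\langle r_i,u_ih_i\rangle\ge|r_i|\,\bigl(|r_i|-|r_i+u_ih_i|\bigr)\ge2\sigma|r_i|\,\|h_i\|.$$

Hence $d_i\to0$ and $|r_i|+\|d_i\|\le3|r_i|/\sigma\le2\|g_i\|/\sigma^2$. By Lemma 3.1 with $c=\sigma^2/2$, all iterations from some index on are successful.

From that index on, $x_{i+1}=x_i+d_i$ and the radii do not decrease. So eventually $\|h_i\|\le\Delta_i$, and (6) applies with $d=h_i$. Since $x_{i+1}-x^*=d_i-h_i$, inequalities (10), (6) and (9) yield

$$\sigma\|x_{i+1}-x^*\|\le|r_i+u_id_i|+|r_i+u_ih_i|\le2\,\omega(\|h_i\|)\,\|x_i-x^*\|. \tag{11}$$

As $\omega(\|h_i\|)\to0$, the theorem follows. □

If the derivatives in (H2) are Lipschitz continuous in $(x,y)$, uniformly in $t$, the proof of Lemma 2.1 gives $\omega(s)=O(s)$. In that case (11) shows that the convergence is quadratic.

## 4. FURTHER CONSIDERATIONS

We first compare our assumptions with conditions (A1)–(A4) of [6]. Condition (A1) gives (H1), and together with (A2) it gives the boundedness of $z$ and $W$. Conditions (A3) and (A4), with the continuity required in Section 1 of [6], give (H2). Here continuous differentiability on a closed set has its usual meaning of continuous differentiability on a neighborhood. The Lipschitz constants in (A3) and (A4) are not needed.

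Compactness of $X$ is assumed in Section 1 of [6], and it is used for the level set $X=\{x:F(x)\le F(x_0)\}$ in the proof of Theorem 3.1 there. This set contains all iterates, so our Theorem 3.1 covers that theorem. Theorem 3.2 of [6] imposes its smoothness conditions near $x^*$. To recover it, take for $X$ a small closed ball about $x^*$ and discard finitely many iterations.

Without compactness, (A1)–(A4) do not imply global convergence. Let $x=(\xi,\eta)$, $[t_0,t_1]=[0,1]$, $z=0$, $W=0$, $W_1=I$ and

$$\dot y_1=-\xi y_1,\qquad\dot y_2=\tfrac12\xi y_2,\qquad\dot y_3=0,\qquad y(0)=(1,\eta,2).$$

Then $F=2+\frac12(\mathrm e^{-2\xi}+\eta^2\mathrm e^{\xi})$. Take $x_0=(0,1)$, $\Delta_0=2$ and $\rho_1=0.1$. On the level set we have $\mathrm e^{-\xi}\le\sqrt2$ and $\eta^2\mathrm e^\xi\le2$, hence $\eta^2\le2\sqrt2$. Each $y_j$ is monotone in $t$, so the solutions are uniformly bounded there. The first derivatives of $f_I$ and $f_S$ are affine. Thus (A1)–(A4) hold.

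The unique unconstrained minimizer of the quadratic model is $d=(1,-3\eta/2)$, which makes the first two linearized residuals vanish. Its norm is less than $2$ when $|\eta|\le1$. This step multiplies the two variable terms of $F$ by $\mathrm e^{-2}$ and $\mathrm e/4$, so its ratio is at least $1-\mathrm e/4>\rho_1$. By induction, $\Delta_i\ge2$ and $x_i=(i,(-1/2)^i)$. Therefore $\partial F(x_i)/\partial\eta=(-\mathrm e/2)^i$, and $\|g_i\|\to\infty$.

We close with the relation to earlier work. The individual devices used above are classical.

- Implication (5) is Gronwall's inequality [4]. Estimating an approximate solution by its defect, and deriving differentiability with respect to parameters in this way, is standard; see [5, Sections I.10 and I.14].
- Inequality (7) is Powell's decrease estimate [8]. The counting argument in Theorem 3.1 is the usual one [2, Section 6.4]. A recent account, with a success test based on a Lipschitz gradient, is [10, Theorems 2.2 and 3.2].
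- For finite sums of squares, Moré [7] gave a global convergence theorem for a trust region method without Lipschitz continuity of the Jacobian.
- Comparing the computed step with the step to the solution, and retaining the residual as a factor in the model error, are familiar from local analyses under error bounds such as (8); see [11] and [3]. The quotient $\|g\|/|r|$ is used as a stationarity measure in [1].

The simplification comes from the way these devices are combined. The usual textbook route proves continuous dependence of $u$ on $x$, deduces uniform continuity of $g$, and integrates $g$ along the step to estimate the model error. It then analyzes the ratio a second time near the solution. Here (4b) gives the model error at once, and the condition $\|g_i\|\ge c(|r_i|+\|d_i\|)$ covers both situations. It holds for short steps when the gradient stays away from zero, and it also holds near a nondegenerate zero of the residual.
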